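\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[One-shot achievability beyond pairwise independence]{One-Shot Achievability beyond Pairwise Independence for\\ Classical Communication over Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

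\begin{abstract}
Cheng showed that $M$ messages can be sent over a classical-quantum channel with average error at most the Holevo--Helstrom error of testing the joint input-output state against $c(M-1)$ times the product of its marginals, with $c=1$. For classical channels, the dependence testing bound gives $c=1/2$. We prove that $c=4/7$ is achievable for every classical-quantum channel and every discrete input distribution. The decoder is built from a resolvent of a weighted sum of binary tests.

The result has the following features.
(i) It recovers more than $0.8$ bit of the one-bit gap between the quantum and classical bounds. No constant below $1/2$ is possible, and whether $1/2$ itself is achievable remains open.
(ii) It cannot be obtained from pairwise independence of the codewords. Under that hypothesis alone, no constant below $1$ holds for all $M$, even with optimal decoding.
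(iii) It holds for infinite-dimensional outputs, and it extends to position-based coding and entanglement-assisted communication.
By a separate argument, for finite-dimensional outputs, we also lower the prefactor of the Gallager-type bound at R\'enyi order $1/2$ from $1$ to $2-\sqrt2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A one-shot achievability bound guarantees that a given number of messages can be sent with a given error in a single use of a channel. Nothing is assumed about the structure of the noise, and no limit is taken. The constants in such a bound therefore translate directly into the number of messages that it certifies.

Consider a classical-quantum (c-q) channel $x\mapsto\rho_\B^x$ and an input distribution $p_\X$. Let $\rho_{\X\B}=\sum_x p_\X(x)|x\rangle\langle x|\otimes\rho_\B^x$, and write $A\wedge B:=\frac12(A+B-|A-B|)$. For $c>0$, define
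\begin{align}\label{eq:Ec}
	\mathcal{E}_c(M):=\Tr\left[\rho_{\X\B}\wedge c(M-1)\,\rho_\X\otimes\rho_\B\right].
\end{align}
This is the least error of a binary test between the two operators in the bracket. For classical channels, the \emph{dependence testing bound} of Polyanskiy, Poor, and Verd\'u \cite[Theorem 17]{PPV10} provides a code of size $M$ with average error at most $\mathcal{E}_{1/2}(M)$. For c-q channels, the reductions to binary testing by Hayashi and Nagaoka \cite{HN03} and by Wang and Renner \cite{WR12} carry extra coefficients on both error terms. Cheng \cite[Theorem 1]{Che23} removed them by analyzing the pretty-good measurement, and obtained
\begin{align}\label{eq:Cheng}
	\eps\le\mathcal{E}_1(M).
\end{align}
As noted in \cite[Remark 1]{Che23}, this falls one bit short of the classical bound.

Much of the later work concerns error exponents. Beigi and Tomamichel \cite{BT23} introduced an integral version of the pretty-good measurement, which also attains Eq.~\eqref{eq:Cheng}. Renes \cite{Ren25} and Li and Yang \cite{LY25} established the random coding exponent. Cheng and Liu \cite{CL25} proved the corresponding one-shot bound, which Burnashev and Holevo had conjectured. For a fixed ensemble, Cheng and Liu \cite{CL26} and Lee and Lami \cite{LL26} bounded the discrimination error by a sum of binary errors. To our knowledge, the constant in Eq.~\eqref{eq:Cheng} has not been lowered.

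Why does the classical argument not carry over? It charges the confusion between two codewords to only one of them, and it needs only that the codewords be \emph{pairwise independent}. The proof of Eq.~\eqref{eq:Cheng} uses the same hypothesis. Quantum states, however, can be linearly dependent while every pair of them is almost orthogonal. Pairwise independence does not prevent such configurations from being frequent, and we show that it permits no universal constant below $1$.

In this paper, we use more independence to pass this barrier. Our main result (Theorem~\ref{theo:main}) is
\begin{align}\label{eq:intro}
	\eps\le\Tr\left[\rho_{\X\B}\wedge\tfrac47(M-1)\,\rho_\X\otimes\rho_\B\right].
\end{align}
The codewords $x(1),\ldots,x(M)$ are drawn independently from $p_\X$. Each codeword has a projective binary test $T^{x(m)}$, from which we form an attenuated test $0\le G_m\le T^{x(m)}$. The decoder is
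\begin{align}\notag
	\Pi_m=4(\id+Q)^{-1}G_m(\id+Q)^{-1},\qquad Q=\sum\nolimits_{j=1}^M G_j .
\end{align}
After averaging over the competing codewords, it obeys the operator inequality
\begin{align}\label{eq:intro_union}
	\E\left[\id-\Pi_m\,\middle|\,x(m)\right]\le\id-T^{x(m)}+\frac47\sum\nolimits_{j\neq m}\E\,T^{x(j)} .
\end{align}
This is a union bound in which a missed detection has coefficient one and each false alarm has coefficient less than one.

The gain comes from saturation. The competing tests affect $\Pi_m$ only through $S(\id+S)^{-1}$, where $S=\sum_{j\ne m}G_j$. A single competing projection thus enters with weight $1/2$. Replacing $S$ by its mean, as Jensen's inequality does, would lose this effect. We keep it by using moments of up to three competing codewords. The attenuation deals with the parts of the output space where many tests overlap.

\medskip
The results are as follows.
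\begin{enumerate}[(I)]
	\item Bound \eqref{eq:intro} has the same closed form as Eq.~\eqref{eq:Cheng} and holds for any separable output space. Whenever Eq.~\eqref{eq:Cheng} certifies $M_0$ messages, it certifies $1+\lfloor\frac74(M_0-1)\rfloor$ messages at the same error.
	\item The least universal constant $c$ lies in $[\frac12,\frac47]$ (Theorem~\ref{theo:main} and Proposition~\ref{prop:half}). The one-bit gap thus shrinks to $\log_2\frac87<0.2$ bit. We do not close it.
	\item Pairwise independent codebooks of size $M$ can require $c\ge1-1/M$, whatever the decoder (Proposition~\ref{prop:pairwise}). In the classical case, they always achieve $c=1/2$.
	\item For finite-dimensional outputs, the prefactor in the bound of Cheng and Liu at R\'enyi order $1/2$ can be lowered from $1$ to $2-\sqrt2$ (Proposition~\ref{prop:Gallager}).
	\item The constant $4/7$ also holds in the one-shot quantum packing lemma and for entanglement-assisted communication (Theorems~\ref{theo:packing} and~\ref{theo:EA}).
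\end{enumerate}

Section~\ref{sec:resolvent} introduces the decoder. Section~\ref{sec:main} proves the coding theorem, establishes the limits on its constant, and compares it with earlier bounds. Section~\ref{sec:applications} gives applications, and Section~\ref{sec:conclusions} lists open problems. Appendix~\ref{sec:proof} proves the operator inequality behind Eq.~\eqref{eq:intro_union}.

\section{The Resolvent Measurement and Its Properties}\label{sec:resolvent}

Throughout, Hilbert spaces are separable, operators are bounded, and alphabets are finite or countable. Identity tensor factors are omitted, and a scalar added to an operator stands for that multiple of $\id$. We assume $M\ge2$.

For positive semi-definite trace-class $A$ and $B$, the Holevo--Helstrom theorem \cite{Hel67,Hol72} states that
\begin{align}\label{eq:HH}
	\Tr[A\wedge B]=\min_{0\le T\le\id}\Tr[A(\id-T)]+\Tr[BT].
\end{align}
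The minimum is attained at the spectral projection $T=\{A-B>0\}$.

We define the decoder in a setting that covers both random codebooks and position-based codes. Fix a state $\tau_\R$, and let $\R_1,\ldots,\R_M$ be copies of $\R$. For an operator $Y$ on $\R\B$, let $Y_j$ be its copy on $\R_j\B$, and let
\begin{align}\notag
	\overline{Y}:=\Tr_\R[\tau_\R Y]
\end{align}
be its average, which is an operator on $\B$. Likewise, let $\E_j:=\Tr_{\R_j}[\tau_{\R_j}\,\cdot\,]$. This map is positive and unital, and
\begin{align}\label{eq:module}
	\E_j[UYV]=U\,\E_j[Y]\,V\quad\text{whenever $U$ and $V$ act trivially on $\R_j$.}
\end{align}
In this section and in Appendix~\ref{sec:proof}, we write $\E:=\E_2\circ\cdots\circ\E_M$. When $\R$ is classical, this is the expectation over all codewords except the first.

For a projection $T$ and a positive invertible operator $Z$, define the \emph{compressed inverse}
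\begin{align}\notag
	T[Z]:=T(TZT)^{-1}T,
\end{align}
where the inverse is taken on the range of $T$.

\begin{defn}[Resolvent measurement]\label{defn:resolvent}
	Let $T$ be a projection on $\R\B$. For an operator $0\le\Gamma\le\id$ on $\B$, put
	\begin{align}\label{eq:GSL}
		G:=T[\id+\Gamma],\qquad Q:=\sum_{j=1}^MG_j,\qquad S:=\sum_{j=2}^MG_j,\qquad L:=S(\id+S)^{-1}.
	\end{align}
	Choose $\Gamma$ to be the solution of
	\begin{align}\label{eq:fixed}
		\Gamma=\frac{M-2}{M-1}\,\E[L].
	\end{align}
	The \emph{resolvent measurement} for $(T,\tau_\R,M)$ has the elements
	\begin{align}\label{eq:Pi}
		\Pi_m:=4(\id+Q)^{-1}G_m(\id+Q)^{-1},\qquad m=1,\ldots,M.
	\end{align}
\end{defn}

Beigi and Tomamichel \cite{BT23} decode with operators of the form $\int_0^\infty(t+Q)^{-1}G_m(t+Q)^{-1}\,\mathrm{d}t$. Eq.~\eqref{eq:Pi} is four times that integrand at $t=1$. The next lemma shows that Definition~\ref{defn:resolvent} is well posed.

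\begin{lemm}[Basic properties]\label{lemm:basic}
	Let $T$ be a projection and let $Z$ be positive and invertible.
	\begin{enumerate}[(i)]
		\item\label{it:inverse} (Inverse on the range.) $T[Z]\,Z\,T=T\,Z\,T[Z]=T$.
		\item\label{it:order} (Order.) $0\le T[Z]\le Z^{-1}$. If $Z\ge z\id$ for a scalar $z>0$, then $T[Z]\le T/z$.
		\item\label{it:fixed} (Fixed point.) Eq.~\eqref{eq:fixed} has a unique solution with $0\le\Gamma\le\id$.
		\item\label{it:POVM} (Normalization.) $\Pi_m\ge0$ and $\sum_m\Pi_m\le\id$.
	\end{enumerate}
\end{lemm}

\begin{proof}
	Item~\ref{it:inverse} is immediate from the definition. It implies that $Z^{1/2}\,T[Z]\,Z^{1/2}$ is a projection, which gives the first claim of~\ref{it:order}. The second claim follows from $TZT\ge zT$.

	For~\ref{it:fixed}, the right-hand side of Eq.~\eqref{eq:fixed} maps the closed convex set $\{0\le\Gamma\le\id\}$ into itself. Move $\Gamma$ along a segment in this set, and denote derivatives by a dot. Then $\dot G=-G\dot\Gamma G$. Since $0\le G\le\id$, we get $\pm\dot G\le\|\dot\Gamma\|G$, and so $\pm\dot S\le\|\dot\Gamma\|S$. Hence
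	\begin{align}\notag
		\pm\dot L=\pm(\id+S)^{-1}\dot S(\id+S)^{-1}\le\|\dot\Gamma\|\,S(\id+S)^{-2}\le\tfrac14\|\dot\Gamma\|\,\id .
	\end{align}
	The map is therefore a contraction in operator norm, and Banach's fixed-point theorem applies.

	Item~\ref{it:POVM} holds because $\sum_m\Pi_m=4Q(\id+Q)^{-2}$ and $4q\le(1+q)^2$.
\end{proof}

The remainder $\id-\sum_m\Pi_m$ may be shared among the outcomes, which cannot increase any error probability. We ignore it below. The main property of the measurement is the following inequality, proved in Appendix~\ref{sec:proof}.

\begin{lemm}[An averaged union bound]\label{lemm:union}
	For every projection $T$ on $\R\B$, every state $\tau_\R$, and every $M\ge2$, the resolvent measurement satisfies
	\begin{align}\label{eq:union}
		\E[\id-\Pi_1]\le\id-T_1+\tfrac47(M-1)\,\overline{T}
	\end{align}
	as operators on $\R_1\B$.
\end{lemm}

Permuting the registers $\R_j$ permutes the operators $\Pi_j$. The same bound therefore holds for each $\Pi_m$, averaged over the registers $\R_j$ with $j\neq m$.

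\begin{remark}\label{remark:tight}
	For this measurement, the constant in Eq.~\eqref{eq:union} cannot be lowered. Take $M=2$, so that $G=T$. Let $u,v$ be unit vectors with $\langle u|v\rangle=\kappa\in(0,1)$, and put
	\begin{align}\notag
		\tau_\R=|0\rangle\langle0|,\qquad T=|0\rangle\langle0|\otimes|u\rangle\langle u|+|1\rangle\langle1|\otimes|v\rangle\langle v|.
	\end{align}
	Then $(\id+|u\rangle\langle u|+|v\rangle\langle v|)^{-1}v=(2v-\kappa u)/(4-\kappa^2)$. Choose a vector $\psi$ with $\langle v|\psi\rangle=8$ and $\langle u|\psi\rangle=7$. On $|1\rangle\otimes\psi$, the quadratic forms of $T_1$, $\overline T$, and $\E[\Pi_1]$ equal $64$, $49$, and $4(16-7\kappa)^2/(4-\kappa^2)^2$. As $\kappa\to1$, the last value tends to $36=64-\frac47\cdot49$.
\end{remark}

\section{Main Result: A Tighter Bound for Classical-Quantum Channel Coding}\label{sec:main}

\begin{defn}[Classical-quantum channel coding]
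	An \emph{$(M,\eps)$-code} for a c-q channel $x\mapsto\rho_\B^x$ consists of codewords $x(1),\ldots,x(M)\in\X$ and a measurement $\{\Pi_\B^m\}_{m=1}^M$ such that
	\begin{align}\notag
		\frac1M\sum_{m=1}^M\Tr\left[\rho_\B^{x(m)}(\id-\Pi_\B^m)\right]\le\eps .
	\end{align}
\end{defn}

Given an input distribution $p_\X$, we use the following strategy.
\begin{itemize}
	\item \textbf{Encoding.} The $M$ codewords are drawn mutually independently from $p_\X$.
	\item \textbf{Decoding.} Let $T^x:=\{\rho_\B^x-\frac47(M-1)\rho_\B>0\}$. Apply Definition~\ref{defn:resolvent} with $\R=\X$, $\tau_\R=\rho_\X$, and $T=\sum_x|x\rangle\langle x|\otimes T^x$. The operators $\Pi_m$ are block diagonal in $\X_1\cdots\X_M$, and the receiver measures with the blocks indexed by the realized codebook. In these blocks, $G_m=T^{x(m)}[\id+\Gamma]$, where $\Gamma$ does not depend on the codebook.
\end{itemize}

\begin{theo}[One-shot achievability with constant $4/7$]\label{theo:main}
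	For every c-q channel $x\mapsto\rho_\B^x$, every input distribution $p_\X$, and every $M\ge2$, there is an $(M,\eps)$-code with
	\begin{align}\label{eq:main}
		\eps\le\Tr\left[\rho_{\X\B}\wedge\tfrac47(M-1)\,\rho_\X\otimes\rho_\B\right].
	\end{align}
	The same bound holds for the expected error of the random code above.
\end{theo}

\begin{proof}
	By symmetry, the expected average error equals the expected error of the first message. Lemma~\ref{lemm:union} bounds it by
	\begin{align*}
		\Tr\left[\rho_{\X_1\B}\,\E[\id-\Pi_1]\right]
		&\le\Tr[\rho_{\X\B}(\id-T)]+\tfrac47(M-1)\Tr\left[\rho_\B\overline T\right]\\
		&=\Tr[\rho_{\X\B}(\id-T)]+\tfrac47(M-1)\Tr[(\rho_\X\otimes\rho_\B)T].
	\end{align*}
	By Eq.~\eqref{eq:HH} and the choice of $T^x$, this is the right-hand side of Eq.~\eqref{eq:main}. Some codebook has an error no larger than the expectation.
\end{proof}

Four-wise independence of the codewords is in fact enough; see Remark~\ref{remark:four} in Appendix~\ref{sec:proof}. The two consequences drawn in \cite[Propositions 1 and 2]{Che23} improve as follows.

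\begin{prop}[Error at a fixed size, and size at a fixed error]\label{prop:consequences}
	Fix a c-q channel and an input distribution $p_\X$.
	\begin{enumerate}[(i)]
		\item For every $M\ge2$ and $s\in(0,1)$, there is an $(M,\eps)$-code with
		\begin{align}\notag
			\eps\le\left(\tfrac47(M-1)\right)^{s}\,\Tr\left[\rho_{\X\B}^{1-s}(\rho_\X\otimes\rho_\B)^{s}\right].
		\end{align}
		\item For all $0<\delta<\eps<1$, there is an $(M,\eps)$-code, possibly with $M=1$, such that
		\begin{align}\notag
			\log M\ge D_{\mathrm h}^{\eps-\delta}(\rho_{\X\B}\,\|\,\rho_\X\otimes\rho_\B)-\log\tfrac1\delta+\log\tfrac74 .
		\end{align}
		Here, $D_{\mathrm h}^{\eps}(\rho\|\sigma):=-\log\inf\{\Tr[\sigma T]:0\le T\le\id,\ \Tr[\rho T]\ge1-\eps\}$.
	\end{enumerate}
\end{prop}

\begin{proof}
	For (i), apply the inequality $\Tr[A\wedge B]\le\Tr[A^{1-s}B^s]$ of \cite{ACM07,JOPS12} to Eq.~\eqref{eq:main}. For (ii), write $D$ for the divergence in the statement. Eq.~\eqref{eq:HH} gives $\mathcal{E}_{4/7}(M)\le\eps-\delta+\frac47(M-1)\e^{-D}$. Take $M=1+\lfloor\frac74\delta\,\e^{D}\rfloor$, noting that a single message is decoded without error.
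\end{proof}

\subsection{Limits on the Constant}\label{sec:limits}

We first record that the classical constant $1/2$ is a lower limit, even for optimal codes.

\begin{prop}[No constant below $1/2$]\label{prop:half}
	For every $M\ge2$ and $0<c<\frac12$, there are a finite classical channel and an input distribution for which every code of size $M$ has average error greater than $\mathcal{E}_c(M)$.
\end{prop}

\begin{proof}
	Let $p_\X$ be uniform on $\X=\{1,\ldots,k^2\}$. On input $x$, the channel draws a uniformly random map $h:\X\to\{1,\ldots,k\}$ and outputs $(h,h(x))$. Consider the test that accepts $(x,(h,y))$ when $y=h(x)$. It always accepts $\rho_{\X\B}$, and it accepts $\rho_\X\otimes\rho_\B$ with probability at most $k^{-1}+k^{-2}$. Thus $\mathcal{E}_c(M)\le c(M-1)(k^{-1}+k^{-2})$.

	Let $\mathcal C$ be the set of codewords of any code of size $M$. Given $h$, the success probability is at most $|h(\mathcal C)|/M$. The mean of $|h(\mathcal C)|$ is at most
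	\begin{align}\notag
		k\left(1-(1-1/k)^M\right)=M-\tbinom M2k^{-1}+O(k^{-2}).
	\end{align}
	The error is therefore at least $\frac{M-1}{2k}-O(k^{-2})$, which exceeds $\mathcal{E}_c(M)$ for large $k$.
\end{proof}

Next, we show that Theorem~\ref{theo:main} fails for pairwise independent codebooks for every $M\ge3$. Lee and Lami \cite{LL26} used a regular simplex to show that their bound for a fixed ensemble is sharp. We embed that configuration in a pairwise independent random codebook.

\begin{prop}[Pairwise independence is not enough]\label{prop:pairwise}
	Let $M\ge2$ and $0<c<1-\frac1M$. There are a finite pure-state channel and a random codebook of $M$ uniform, pairwise independent codewords whose expected error under optimal decoding is greater than $\mathcal{E}_c(M)$.
\end{prop}

\begin{proof}
	Put $N=M-1$ and take $d\ge MN$. Let $\X$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $N$ nonzero entries. Let $p_\X$ be uniform and $\rho_\B^x=|x\rangle\langle x|/N$. Then $\rho_\B=\id/d$, and the test $T^x=\rho_\B^x$ gives
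	\begin{align}\label{eq:pairwise_upper}
		\mathcal{E}_c(M)\le cN/d .
	\end{align}

	Draw an integer $I$ distributed as the intersection size of two independent uniform $N$-subsets of $\{1,\ldots,d\}$. Then form $M$ vectors as follows.
	\begin{itemize}
		\item If $I\ne1$, take $M$ supports of size $N$ that have $I$ points in common and are otherwise disjoint. Give every nonzero entry of every vector an independent uniform sign.
		\item If $I=1$, orient the complete graph on $M$ vertices, and take the rows of its signed vertex-edge incidence matrix, padded with zeros to length $d$. Multiply each row and each column by an independent uniform sign.
	\end{itemize}
	Finally, apply one uniformly random permutation of the $d$ coordinates to all the vectors.

	Fix two codewords. Given $I$, their supports are uniform among the pairs of $N$-subsets that meet in $I$ points. Given the supports, their $2N$ signs are independent and uniform. This is clear for $I\neq1$. For $I=1$, the row signs randomize the relative sign at the shared coordinate, and the column signs randomize the remaining $2N-1$ signs. By the choice of $I$, the two codewords are independent and uniform on $\X$.

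	The rows of a signed incidence matrix sum to zero. So when $I=1$, all $M$ output states are dominated by a projection of rank at most $M-1$, and every measurement has average success probability at most $(M-1)/M$. As $d\to\infty$, the expected error is thus at least
	\begin{align}\notag
		\frac{\Pr\{I=1\}}{M}=\frac NM\binom{d-N}{N-1}\binom dN^{-1}=(1+o(1))\,\frac NM\cdot\frac Nd .
	\end{align}
	Since $c<N/M$, this exceeds the bound in Eq.~\eqref{eq:pairwise_upper} for large $d$.
\end{proof}

\subsection{Comparison to Existing Results}\label{sec:comparison}

By Eq.~\eqref{eq:HH}, $\mathcal{E}_c(M)$ is non-decreasing in $c$, so Theorem~\ref{theo:main} implies Eq.~\eqref{eq:Cheng} for every channel and input distribution. Two other one-shot bounds should be compared with it. The first is due to Beigi and Gohari \cite{BG14}:
\begin{align}\label{eq:BG}
	\eps\le1-\Tr\left[\left(\sigma^{-1/4}\rho_{\X\B}\,\sigma^{-1/4}\right)^2\right],\qquad\sigma:=\rho_{\X\B}+(M-1)\rho_\X\otimes\rho_\B .
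\end{align}
The second is the Gallager-type bound of Cheng and Liu \cite[Theorem 3.2]{CL25}. With the sharpened prefactor recorded in \cite[Lemma 1]{Cost26}, it reads
\begin{align}\label{eq:CL}
	\eps\le s^s(1-s)^{1-s}(M-1)^s\,\Tr\left[\Big(\sum\nolimits_xp_\X(x)(\rho_\B^x)^{\frac1{1+s}}\Big)^{1+s}\right],\qquad s\in(0,1].
\end{align}

The proofs of these bounds need only pairwise independence. So do those in \cite{HN03,WR12,BT23}, and so does any bound obtained by averaging the sums of binary errors in \cite{CL26,LL26}. On the channels of Proposition~\ref{prop:pairwise}, every bound valid for all pairwise independent codebooks is at least $(1-\frac1M-o(1))\frac{M-1}{d}$, whereas Theorem~\ref{theo:main} gives $\frac47\cdot\frac{M-1}d$.

Table~\ref{table:comparison} evaluates the bounds for any pure-state channel with $\rho_\B=\id/d$, in terms of $\lambda:=(M-1)/d$. In Eq.~\eqref{eq:CL}, the best parameter is then $s=1/(1+\lambda)$. Theorem~\ref{theo:main} is strictly the smallest of the four bounds exactly when $\lambda<3/4$. In particular, it does not dominate Eqs.~\eqref{eq:BG} and \eqref{eq:CL} for all parameters. Its gain over Eq.~\eqref{eq:Cheng} is a constant factor in the code size, so it does not change the error exponent or the second-order rate that follow from Eq.~\eqref{eq:Cheng}.

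\begin{table}[ht]
	\centering
	\begin{tabular}{lcc}
		\toprule
		& Error bound & Pairwise independence suffices\\
		\midrule
		Theorem~\ref{theo:main} & $\min\{1,4\lambda/7\}$ & no\\
		Cheng, Eq.~\eqref{eq:Cheng} & $\min\{1,\lambda\}$ & yes\\
		Beigi--Gohari, Eq.~\eqref{eq:BG} & $\lambda/(1+\lambda)$ & yes\\
		Cheng--Liu, Eq.~\eqref{eq:CL} & $\lambda/(1+\lambda)$ & yes\\
		\bottomrule
	\end{tabular}
	\medskip
	\caption{One-shot bounds for a pure-state channel with $\rho_\B=\id/d$, where $\lambda=(M-1)/d$.}
	\label{table:comparison}
\end{table}

For mixed outputs, Eq.~\eqref{eq:CL} can have a better exponent than Theorem~\ref{theo:main}. Mutual independence improves that bound too, at the endpoint $s=1$. This endpoint corresponds to R\'enyi order $1/2$ and gives the random coding exponent below the critical rate. The prefactor in Eq.~\eqref{eq:CL} equals $1$ there.

\begin{prop}[A smaller prefactor at R\'enyi order $1/2$]\label{prop:Gallager}
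	Let $\B$ be finite dimensional. For every c-q channel, every $p_\X$, and every $M\ge2$, there is an $(M,\eps)$-code with
	\begin{align}\notag
		\eps\le(2-\sqrt2)(M-1)\Tr\left[\Big(\sum\nolimits_xp_\X(x)\sqrt{\rho_\B^x}\Big)^{2}\right].
	\end{align}
\end{prop}

\begin{proof}
	Draw the codewords independently from $p_\X$, and let $\E$ denote the expectation over all of them. Write $\rho_m:=\rho_\B^{x(m)}$ and $\Sigma:=\sum_m\rho_m^2$. Following Tyson \cite{Tys09}, decode with $\Sigma^{-1/2}\rho_m^2\Sigma^{-1/2}$, with inverses taken on the support. Expanding $\|\rho_m\Sigma^{-1/2}\rho_m^{1/2}-\rho_m^{1/2}\|_2^2\ge0$ shows that message $m$ is decoded correctly with probability at least $2\Tr[\rho_m^2\Sigma^{-1/2}]-1$. The average error is thus at most
	\begin{align}\label{eq:Tyson}
		2-\tfrac2M\Tr\sqrt\Sigma .
	\end{align}

	For independent bounded random Hermitian matrices $Y_m$, Lieb's concavity theorem implies \cite[Lemma 3.4]{Tro12}
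	\begin{align}\notag
		\E\Tr\exp\Big(\sum\nolimits_mY_m\Big)\le\Tr\exp\Big(\sum\nolimits_m\log\E\,\e^{Y_m}\Big).
	\end{align}
	For $\theta>0$, take $Y_m=-\theta\rho_m^2$ and put $F_\theta:=\id-\E\,\e^{-\theta\rho_1^2}$. Since $0\le F_\theta\le\id$,
	\begin{align}\notag
		\E\Tr\left[\id-\e^{-\theta\Sigma}\right]\ge\Tr\left[\id-(\id-F_\theta)^M\right]\ge M\Tr[F_\theta]-\tbinom M2\Tr[F_\theta^2].
	\end{align}
	Integrate against $\nu(\mathrm d\theta):=\theta^{-3/2}\,\mathrm d\theta/(2\sqrt\pi)$, which satisfies $\int_0^\infty(1-\e^{-\theta z})\,\nu(\mathrm d\theta)=\sqrt z$. The term $M\Tr[F_\theta]$ integrates to $M$. The expectation of Eq.~\eqref{eq:Tyson} is therefore at most $(M-1)\int\Tr[F_\theta^2]\,\nu(\mathrm d\theta)$.

	We have $\Tr[F_\theta^2]=\E\Tr[(\id-\e^{-\theta\rho_1^2})(\id-\e^{-\theta\rho_2^2})]$. For $a,b>0$,
	\begin{align*}
		\int_0^\infty(1-\e^{-\theta a^2})(1-\e^{-\theta b^2})\,\nu(\mathrm d\theta)&=a+b-\sqrt{a^2+b^2}\\
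		&=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\le(2-\sqrt2)\sqrt{ab}.
	\end{align*}
	Expanding in eigenbases of $\rho_1$ and $\rho_2$ gives $\int\Tr[F_\theta^2]\,\nu(\mathrm d\theta)\le(2-\sqrt2)\,\E\Tr[\sqrt{\rho_1}\sqrt{\rho_2}]$. This proves the bound for the expected error, and hence for some codebook.
\end{proof}

\section{Applications in Quantum Information Theory}\label{sec:applications}

Lemma~\ref{lemm:union} does not require $\R$ to be classical. It therefore applies to the position-based coding of Anshu, Jain, and Warsi \cite{AJW19}. The two theorems below replace $M-1$ by $\frac47(M-1)$ in \cite[Theorems 3 and 2]{Che23}, respectively.

\subsection{Position-Based Coding}

\begin{theo}[Quantum packing with constant $4/7$]\label{theo:packing}
	Let $\rho_{\R\B}$ and $\tau_\R$ be states and let $M\ge2$. Define $\omega^m:=\rho_{\R_m\B}\otimes\bigotimes_{j\ne m}\tau_{\R_j}$. There is a measurement $\{\Pi_m\}_{m=1}^M$ on $\R_1\cdots\R_M\B$ such that, for every $m$,
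	\begin{align}\notag
		\Tr\left[\omega^m(\id-\Pi_m)\right]\le\Tr\left[\rho_{\R\B}\wedge\tfrac47(M-1)\,\tau_\R\otimes\rho_\B\right].
	\end{align}
\end{theo}

\begin{proof}
	Use the resolvent measurement for $T=\{\rho_{\R\B}-\frac47(M-1)\tau_\R\otimes\rho_\B>0\}$. By symmetry, the left-hand side equals $\Tr[\rho_{\R_1\B}\,\E[\id-\Pi_1]]$. Now apply Lemma~\ref{lemm:union}, the identity $\Tr[\rho_\B\overline T]=\Tr[(\tau_\R\otimes\rho_\B)T]$, and Eq.~\eqref{eq:HH}.
\end{proof}

\subsection{Entanglement-Assisted Classical Communication}

In an entanglement-assisted code for a quantum channel $\mathcal N_{\A\to\B}$, the sender and the receiver share an arbitrary state in advance. The sender maps her share to $\A$ by an operation that depends on the message. The receiver measures $\B$ together with his share.

\begin{theo}[Entanglement-assisted achievability with constant $4/7$]\label{theo:EA}
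	For every quantum channel $\mathcal N_{\A\to\B}$, every state $\theta_{\R\A}$, and every $M\ge2$, there is an entanglement-assisted code of size $M$ in which every message has error probability at most
	\begin{align}\notag
		\Tr\left[\mathcal N_{\A\to\B}(\theta_{\R\A})\wedge\tfrac47(M-1)\,\theta_\R\otimes\mathcal N_{\A\to\B}(\theta_\A)\right].
	\end{align}
\end{theo}

\begin{proof}
	As in \cite{AJW19}, the parties share $\theta_{\R\A}^{\otimes M}$, and the sender transmits $\A_m$ to send message $m$. The receiver then holds the state $\omega^m$ of Theorem~\ref{theo:packing}, with $\rho_{\R\B}=\mathcal N_{\A\to\B}(\theta_{\R\A})$ and $\tau_\R=\theta_\R$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have lowered the constant in the reduction from c-q channel coding to binary testing from $1$ to $4/7$. The constant $1$ is the best universal one for pairwise independent codebooks, so the gain has to come from the joint distribution of larger sets of codewords. The resolvent measurement gives access to that distribution through a few low-order moments.

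The following questions remain open.
\begin{itemize}
	\item Is $\mathcal{E}_{1/2}(M)$ achievable for every c-q channel? By Remark~\ref{remark:tight}, an analogue of Lemma~\ref{lemm:union} with constant $1/2$ would need a different measurement.
	\item Pairwise independence allows no universal constant below $1$, and four-wise independence gives $4/7$. What does three-wise independence give?
	\item Can mutual independence lower the prefactor in Eq.~\eqref{eq:CL} for every $s\in(0,1)$?
\end{itemize}

\appendix
\section{An Operator Inequality}\label{sec:proof}

This appendix proves Lemma~\ref{lemm:union}. We begin with an inequality that involves no averaging.

\begin{lemm}\label{lemm:deterministic}
	Let $T$ be a projection and let $\Gamma,S\ge0$. Put $G=T[\id+\Gamma]$, $L=S(\id+S)^{-1}$, and $F=(\id+G+S)^{-1}$. Then
	\begin{align}\label{eq:deterministic}
		4FGF\ge T-LT-TL+T\left(L-\tfrac14(L+\Gamma)G(L+\Gamma)\right)T .
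	\end{align}
\end{lemm}

\begin{proof}
	Put $Z=\id+\Gamma$, $W=(\id+S)^{-1}=\id-L$, and $V=\frac12(Z+W)T$. Lemma~\ref{lemm:basic}\ref{it:inverse} gives $GZT=TZG=T$, and the resolvent identity gives $W=F+FGW$. Hence
	\begin{align}\notag
		2FGV=FT+FGWT=WT .
	\end{align}
	Also, $(Z+W)G(Z+W)=(Z-W)G(Z-W)+2ZGW+2WGZ$ and $Z-W=L+\Gamma$, so
	\begin{align}\notag
		V^\dagger GV=TWT+\tfrac14T(L+\Gamma)G(L+\Gamma)T .
	\end{align}
	Expanding $(2F-V)^\dagger G(2F-V)\ge0$ yields $4FGF\ge WT+TW-V^\dagger GV$. Substituting $W=\id-L$ gives Eq.~\eqref{eq:deterministic}.
\end{proof}

To average this inequality, we complete squares, as in the variational formula for the parallel sum \cite{AD69}. The trial operator will be a constant plus a sum of centered terms, one for each competing codeword. Bounding a resolvent through functions of low degree in independent variables is an idea known from interacting particle systems; see, e.g., \cite{LQSY04}.

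\begin{proof}[Proof of Lemma~\ref{lemm:union}]
	Use the notation of Definition~\ref{defn:resolvent}, and put
	\begin{align}\notag
		N:=M-1,\qquad\gamma:=\frac{N-1}N,\qquad g:=(N-1)\overline G,\qquad W:=(\id+S)^{-1},\qquad L_0:=\E[L].
	\end{align}
	The operators $g$, $L_0$, and $\Gamma=\gamma L_0$ act on $\B$ alone. By Eq.~\eqref{eq:module}, they can be pulled out of $\E$ on the left and on the right, and so can $T_1$.

	\smallskip
	\noindent\emph{Step 1: A lower bound on $\Gamma$.}
	Let $C:=(2+g)^{-1}$. Expanding $(W-C)\,S(\id+S)\,(W-C)\ge0$ gives
	\begin{align}\notag
		L\ge SC+CS-C(S+S^2)C .
	\end{align}
	We have $\E[S]=N\overline G$. Since $G^2\le G$, we also have
	\begin{align}\notag
		\E[S^2]=N\,\overline{G^2}+N(N-1)\left(\overline G\right)^2\le N\overline G\,(\id+g).
	\end{align}
	The operators $\overline G$, $g$, and $C$ commute. Therefore $L_0\ge2N\overline GC-N\overline G(2+g)C^2=N\overline GC$, and
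	\begin{align}\label{eq:Gamma_lower}
		\Gamma\ge\frac g{2+g}.
	\end{align}
	Define two positive invertible functions of $g$:
	\begin{align}\label{eq:AJ}
		A:=\frac{2+g}{2+2g},\qquad J:=\left(\id-\tfrac14A\right)^{-1}=\frac{8+8g}{6+7g}.
	\end{align}
	Lemma~\ref{lemm:basic}\ref{it:order} and Eq.~\eqref{eq:Gamma_lower} give $G_1\le(\id+\Gamma)^{-1}\le A\le\id$.

	\smallskip
	\noindent\emph{Step 2: Averaging.}
	Apply Lemma~\ref{lemm:deterministic} to $T_1$, $\Gamma$, and $S$, and use $G_1\le A$. Taking the expectation gives
	\begin{align}\label{eq:averaged}
		\E[\Pi_1]\ge T_1-L_0T_1-T_1L_0+T_1YT_1,\qquad Y:=\E\left[L-\tfrac14(L+\Gamma)A(L+\Gamma)\right].
	\end{align}
	Because $\Gamma=\gamma L_0$,
	\begin{align}\notag
		Y=\E\left[L-\tfrac14LAL\right]-\tfrac14(2\gamma+\gamma^2)L_0AL_0 .
	\end{align}
	In the first term, $L-L^2=WSW$ gives $L-\frac14LAL=WSW+LJ^{-1}L$. In the second, $\gamma\le1$ and $A\le\id$ give $\frac14(2\gamma+\gamma^2)A\le\frac34\gamma A\le\gamma J^{-1}$. Write $\widetilde L:=L-L_0$. Since $1-\gamma=1/N$, we obtain
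	\begin{align}\label{eq:Y}
		Y\ge\E[WSW]+\E\left[\widetilde LJ^{-1}\widetilde L\right]+\tfrac1N L_0J^{-1}L_0 .
	\end{align}

	\smallskip
	\noindent\emph{Step 3: Completing three squares.}
	Let $K$ be any operator on $\R\B$, not necessarily self-adjoint, and put
	\begin{align}\notag
		D:=\sum_{j=2}^M\left(K_j-\overline K\right),\qquad\Xi:=\id-\overline K-D .
	\end{align}
	Since $L=SW$ and $\E[D]=0$,
	\begin{align}\label{eq:split}
		L_0=\E\left[\Xi^\dagger SW\right]+\E\left[D^\dagger\widetilde L\right]+\overline K^{\,\dagger}L_0 .
	\end{align}
	Apply $U^\dagger V+V^\dagger U\le U^\dagger U+V^\dagger V$ to the three pairs
	\begin{align}\notag
		(U,V)=\left(S^{\frac12}\Xi,\ S^{\frac12}WT_1\right),\quad
		\left(J^{\frac12}D,\ J^{-\frac12}\widetilde LT_1\right),\quad
		\left((NJ)^{\frac12}\overline K,\ (NJ)^{-\frac12}L_0T_1\right).
	\end{align}
	Add the three inequalities and take the expectation. By Eq.~\eqref{eq:split}, the left-hand sides sum to $L_0T_1+T_1L_0$. By Eq.~\eqref{eq:Y}, the terms $V^\dagger V$ sum to at most $T_1YT_1$. Eq.~\eqref{eq:averaged} then gives
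	\begin{align}\label{eq:trial}
		\E[\Pi_1]\ge T_1-\E\left[\Xi^\dagger S\,\Xi\right]-\E\left[D^\dagger JD\right]-N\,\overline K^{\,\dagger}J\overline K .
	\end{align}

	We now evaluate these expectations. By Eq.~\eqref{eq:module}, a product has mean zero if its only factor acting on $\R_k$ is $K_k-\overline K$ or its adjoint. Hence
	\begin{align}\notag
		\E\left[D^\dagger JD\right]+N\,\overline K^{\,\dagger}J\overline K=N\,\overline{K^\dagger JK}.
	\end{align}
	For each $j\ge2$, write $\Xi=(\id-K_j)-\sum_{k\ne1,j}(K_k-\overline K)$. In $\Xi^\dagger G_j\Xi$, all cross terms have mean zero. In the remaining term with index $k$, the map $\E_j$ replaces $G_j$ by $\overline G$. Thus
	\begin{align*}
		\E\left[\Xi^\dagger G_j\Xi\right]&=\overline{(\id-K)^\dagger G(\id-K)}+\overline{(K-\overline K)^\dagger\,g\,(K-\overline K)}\\
		&\le\overline{(\id-K)^\dagger G(\id-K)}+\overline{K^\dagger gK},
	\end{align*}
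	where we dropped $-\overline K^{\,\dagger}g\overline K\le0$. Summing over $j$, Eq.~\eqref{eq:trial} yields
	\begin{align}\label{eq:single}
		\E[\Pi_1]\ge T_1-N\,\overline{\Phi(K)},\qquad\Phi(K):=(\id-K)^\dagger G(\id-K)+K^\dagger(J+g)K .
	\end{align}

	\smallskip
	\noindent\emph{Step 4: The choice of $K$.}
	Put $Z:=\id+\Gamma$, and choose
	\begin{align}\notag
		H:=T\left[Z+(J+g)^{-1}\right],\qquad K:=(J+g)^{-1}H .
	\end{align}
	Lemma~\ref{lemm:basic}\ref{it:inverse} gives $TZH+TK=T$, that is, $T(\id-K)=TZH$. It also gives $GZH=GZTH=H$. Since $G=TGT$,
	\begin{align}\notag
		\Phi(K)=HZGZH+H(J+g)^{-1}H=H\left(Z+(J+g)^{-1}\right)H=H .
	\end{align}
	By Eqs.~\eqref{eq:Gamma_lower} and \eqref{eq:AJ}, and the functional calculus for $g\ge0$,
	\begin{align*}
		Z+(J+g)^{-1}&\ge\id+\frac g{2+g}+\frac{6+7g}{8+14g+7g^2}\\
		&=\frac74\,\id+\frac{g\,(4+7g^2)}{4(2+g)(8+14g+7g^2)}\ \ge\ \frac74\,\id .
	\end{align*}
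	Lemma~\ref{lemm:basic}\ref{it:order} now gives $H\le\frac47T$. Inserting this into Eq.~\eqref{eq:single} yields $\E[\Pi_1]\ge T_1-\frac47N\overline T$, which is Eq.~\eqref{eq:union}.
\end{proof}

\begin{remark}\label{remark:four}
	Eq.~\eqref{eq:main} also bounds the expected error, under optimal decoding, of any four-wise independent codebook with marginals $p_\X$. To see this, first permute the codewords uniformly at random. This makes them exchangeable and leaves the optimal error unchanged. Next, let the attenuation depend on the symbol: for $x$ in the support of $p_\X$, put $G^x=T^x[\id+\Gamma^x]$ and require $\Gamma^x=\gamma\,\E[L\mid x(1)=x]$. The estimate in Lemma~\ref{lemm:basic}\ref{it:fixed} shows that this system is a contraction in the norm $\sup_x\|\Gamma^x\|$, so it has a solution.

	Now read $\E$ as the expectation conditioned on $x(1)=x$. Each moment evaluated in Steps 1 and 3 involves at most three other codewords, and these are conditionally independent with law $p_\X$. Steps 1--3 therefore hold with $\Gamma=\Gamma^x$, and the operators $g$, $A$, and $J$ do not depend on $x$. In Step 4, define the block $K^y$ from $T^y$ and $\Gamma^y$. Every $\Gamma^y$ satisfies Eq.~\eqref{eq:Gamma_lower}, so the bound $H\le\frac47T$ holds in every block.
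\end{remark}

\end{document}
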